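# Shape-Independent Settling Times for Dynamical Point Cloud Registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two 3D point clouds with known correspondences can be registered by joining corresponding points with springs and letting one cloud move as a damped rigid body. We ask how long this takes, and whether the answer depends on the *shape* of the cloud. The body is released *from rest* in a uniformly random orientation. Suppose the model is noncollinear, and the best linear map between the clouds preserves orientation and has singular values in $[1/L,L]$. We prove that, for every damping, the rotation settles to accuracy $\varepsilon$ with probability $1-\delta$ in time $O(\log(1/\varepsilon))$. The constants depend only on the damping, $L$ and $\delta$, however thin or symmetric the cloud is. For noise-free data and at least twice the critical damping, we obtain a sharp law: uniformly over all shapes, the time is $\rho^{-1}\log(1/\varepsilon)+(\gamma^{-1}+o(1))\log(1/\delta)+O(1)$. Here $\gamma$ and $\rho$ are the rates at which a *planar pendulum* with the same damping leaves its upper equilibrium and approaches its lower one.

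## 1 Introduction

Given corresponding points $x_i\leftrightarrow y_i$ in $\mathbb R^3$ with noise levels $\sigma_i$, *point cloud registration* looks for the rigid motion that best carries one cloud to the other. Set $m_i=1/\sigma_i^2$ and center both clouds with these weights. The rotation is then

$$R^\star=\arg\min_{R\in \mathrm{SO}(3)}V(R),\qquad V(R)=\frac12\sum_{i=1}^N m_i\|y_i-Rx_i\|^2. \tag{1}$$

Problem (1) has a closed-form solution [1], which makes it a natural test case for *physics-based* methods. Yang [2] gave the points masses $m_i$ and attached springs and dampers proportional to these masses. He proved that the resulting rigid body approaches the set of equilibria. Yang, Doran and Slotine [3] proved that generic data have four equilibria, of which the three spurious ones are unstable.

These results do not bound the running time, and there are reasons to expect it to depend on the shape. The Hessian of (1) is arbitrarily ill-conditioned for thin clouds, and the linear rate proved for Riemannian gradient descent in [4] deteriorates with the conditioning. Nearly symmetric clouds have nearly degenerate saddles. Trajectories close to the stable manifolds of saddles are slow, as studied numerically for attitude control in [5]. Finally, almost-global convergence theorems for such systems [6] discard a null set of *phase space*, whereas the method starts in the null set of rest states.

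**Contributions.** We show that the particular masses chosen in [2] remove the dependence on shape.

1. For every damping, and all noncollinear data whose best linear fit has positive determinant and bounded distortion, the settling time has a bound independent of the shape (Theorem 8). The same holds for the simulation with small time steps (Corollary 9). The dependence on the failure probability comes from compactness and is not explicit.
2. For noise-free, noncollinear data and at least twice the critical damping, we determine the leading constants in both the accuracy and the failure probability. They are the same for every shape (Theorem 10).

That a well-chosen metric can remove a condition number from a *local* rate is familiar from Gauss–Newton methods and from [7]. Our work is in the global phase, where the body may pass several saddles in succession. We use the characteristic foliation of a stable manifold, studied for conformally symplectic systems in [8], and a singular density in the spirit of [9].

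Section 2 places all clouds in one compact family of systems. Section 3 proves the general bound, Section 4 proves the sharp law, and Section 5 concludes.

## 2 Dynamical Construction over All Shapes

**Springs and damping.** Particle $i$ has mass $m_i$, spring coefficient $m_i$ and damping coefficient $\mu m_i$, with $\mu>0$. Critical damping is $\mu=2$. The system of [2], whose springs are twice as stiff, is ours with time rescaled and damping $\sqrt2\mu$. The center of mass obeys $\ddot c+\mu\dot c+c=0$ independently of everything else, so we study only the rotation $R$ and the body angular velocity $\omega$.

**Shape and distortion.** Let $A=\sum m_ix_ix_i^\top$ and $B=\sum m_iy_ix_i^\top$. Choose the body frame so that $A=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $\lambda_1\ge\lambda_2\ge\lambda_3$. We always assume that the model is noncollinear, that is, $\lambda_2>0$. The inertia is $J=\operatorname{tr}(A)I-A$, and the *shape* is

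$$(\alpha,\beta)=(\lambda_2/\lambda_1,\ \lambda_3/\lambda_2)\in(0,1]\times[0,1].$$

The least-squares *linear* maps from model to scene are the solutions $F$ of $FA=B$.

**Definition 1 (Distortion).** The data have *distortion at most $L$* if $F$ can be chosen with $\det F>0$ and singular values in $[1/L,L]$.

Noise-free data have distortion $1$. Under the Gaussian model with true rotation $R^\circ$, column $j$ of $F-R^\circ$ has covariance $I/\lambda_j$. The distortion is therefore at most $2$ with high probability once $\lambda_3$ is large, regardless of $\lambda_1/\lambda_3$.

**Proposition 2 (Normal Form).** *Let $H=R^\top F$, let $(i,j,k)$ run over the cyclic permutations of $(1,2,3)$, and put*

$$a_1=-\frac{1-\beta}{1+\beta},\qquad a_2=\frac{1-\alpha\beta}{1+\alpha\beta},\qquad a_3=-\frac{1-\alpha}{1+\alpha}.$$

*With $Q_i(\omega)=a_i\omega_j\omega_k$, the dynamics are*

$$\dot R=R[\omega]_\times,\qquad \dot\omega=-\mu\omega+Q(\omega)+G,\qquad G_i=\frac{1-a_i}{2}H_{kj}-\frac{1+a_i}{2}H_{jk}. \tag{2}$$

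*Proof.* The spring torque $\sum_l m_lx_l\times R^\top y_l$ has components $\lambda_jH_{kj}-\lambda_kH_{jk}$. Divide Euler's equations by $J_i=\lambda_j+\lambda_k$, and note that $a_i=(\lambda_k-\lambda_j)/J_i$. ∎

Thus (2) depends analytically on parameters $(\alpha,\beta,F)$ in a *compact* set, once we add the side $\alpha=0$. We call these limiting systems *needles*. We write $\phi_t$ for the flow and $Z=\{\omega=0\}$ for the rest states.

**Energies.** For $\alpha>0$, the energy $E=\frac12\omega^\top J\omega+V$ satisfies $\dot E=-\mu\omega^\top J\omega$. For a needle, put

$$E_1=\tfrac12(\omega_2^2+\omega_3^2)-H_{11},\qquad E_2=\tfrac12\omega_1^2-\frac{H_{22}+\beta H_{33}}{1+\beta}.$$

Using $\dot H=-[\omega]_\times H$, we find on bounded sets

$$\dot E_1=-\mu(\omega_2^2+\omega_3^2),\qquad \dot E_2=-\mu\omega_1^2+O(|\omega_2|+|\omega_3|). \tag{3}$$

Forward orbits are bounded in all cases. Integrating these identities shows that every compactly supported ergodic invariant measure of (2) is a point mass at an equilibrium.

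**Definition 3 (Settling Time).** Let $\omega(0)=0$ and let $R(0)$ be Haar distributed. Put $\operatorname{err}(t)=\angle(R(t),R^\star)+\|\omega(t)\|$. Let $T_\varepsilon$ be the first time after which $\operatorname{err}\le\varepsilon$ forever, and define

$$T(\varepsilon,\delta)=\inf\{t\ge0:\mathbb P(T_\varepsilon>t)\le\delta\}.$$

## 3 Stability Analysis from Rest

We show that almost every rest state converges to the sink, for *every* member of the compact family. A result for generic parameters would not give a uniform bound. We start with two standard tools.

**Theorem 4 (Stable Manifold Theorem [10, 11]).** *Let $\mathcal C$ be a compact analytic manifold of equilibria of an analytic vector field. Suppose the linearizations have no eigenvalues on the imaginary axis except $\dim\mathcal C$ zeros. Then the points whose forward orbits remain in a suitable small neighborhood of $\mathcal C$ form an analytic submanifold $W_{\rm loc}$, and these orbits converge to $\mathcal C$.*

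Analyticity holds because $W_{\rm loc}$ is the union of the strong stable manifolds of the points of $\mathcal C$, which depend analytically on the base point.

The second tool is the *identity principle*. A closed, locally analytic subset of a connected analytic manifold is either null or everything. On a circle, it is either finite or everything.

Let $\alpha>0$ and $\det F>0$. Write $B=U_1\operatorname{diag}(s_1,s_2,s_3)U_2^\top$ with $U_1,U_2\in\mathrm{SO}(3)$, $s_1\ge s_2\ge s_3\ge0$ and $s_2>0$. In terms of the unit quaternion $q$ of $U_1^\top RU_2$,

$$V=\sum_{i=0}^3V_iq_i^2,\qquad V_i=V_0+2(s_j+s_k)\quad(i=1,2,3).$$

Hence $V_0<V_1\le V_2\le V_3$, and each critical value corresponds to one projective subspace of $\mathbb{RP}^3$. The linearization at an equilibrium is $\ddot\xi+\mu\dot\xi+J^{-1}\nabla^2V\,\xi=0$. So Theorem 4 applies to each critical manifold, and $(R^\star,0)$ is the only sink. By LaSalle's theorem, every forward orbit converges to one critical manifold.

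**Lemma 5 (Analytic Stable Sets).** *Let $c<c'$ be consecutive critical values. The states in $\{E<c'\}$ that converge to the critical manifold $\mathcal C$ of value $c$ form a closed, locally analytic subset of $\{E<c'\}$.*

*Proof.* These are the states with $E\circ\phi_t\ge c$ for all $t\ge0$, which is a closed condition. An orbit that comes very close to $\mathcal C$ and then leaves the neighborhood of Theorem 4 must cross a compact shell without equilibria. This costs a fixed amount of energy, so its energy falls below $c$. Hence the set coincides locally with $\phi_{-t}(W_{\rm loc})$ for large $t$. ∎

**Proposition 6 (Convergence from Rest).** *If $\mu>0$, $\alpha>0$ and $\det F>0$, then almost every rest state converges to $(R^\star,0)$.*

*Proof.* The set $\{V<V_3\}$ is connected and has full measure, and rest states in it cannot converge to the top critical manifold. By Lemma 5 and the identity principle, only a null set of them converges to the next critical manifold, unless that manifold is the minimum. This settles all cases except $V_1<V_2<V_3$.

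In that case there are four hyperbolic equilibria $p_0,\dots,p_3$, where $p_i$ has $i$ unstable directions. It remains to treat the stable manifold $W$ of $p_1$. It is an increasing union of embedded analytic hypersurfaces, and we give it its manifold topology. Suppose that $Z\cap W$ has positive measure in $Z$.

*Step 1: leaves.* Using the momentum $J\omega$, identify phase space with $T^*\mathrm{SO}(3)$, with canonical form $\Omega$. The damping is proportional to the momentum, so $\phi_t^*\Omega=e^{-\mu t}\Omega$. The kernel of $\Omega|_{TW}$ is a line field on $W$. Call its maximal integral curves *leaves*.

The flow permutes the leaves, and so it preserves the leaf $\ell_*$ through $p_1$. No other leaf is anywhere tangent to the flow. Indeed, a tangency persists along the orbit, which then lies in one leaf and converges to $p_1$. A foliation chart at $p_1$ shows that this leaf is $\ell_*$.

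*Step 2: a union of leaves inside $Z$.* Let $U$ be the set of rest states having a neighborhood in $Z$ that lies in some $\phi_{-t}(W_{\rm loc})$. It is open in $Z$. By analyticity it is nonempty, and it is closed in $W$.

At a point of $U$ we have $TZ\subset TW$. Since $Z$ is Lagrangian, the kernel line $(TW)^\Omega$ lies in $TZ$. Therefore $U$ is a union of entire leaves. At a rest state, the vector field is the vertical vector $-dV$, and it is tangent to $W$. Pairing it with the kernel line shows that $V$ is constant on each leaf in $U$.

The infimum of $V$ on $U$ is not attained, because $U$ is open and does not contain the only local minimum of $V$. Choose leaves $\ell_n\subset U$ on which $V$ decreases to this infimum, with all values at most some $c<V_3$.

*Step 3: a limiting leaf.* Fix a compact neighborhood $\mathcal B$ of $p_1$ in $W$. Let $t_n$ be the least nonnegative integer for which $\phi_{t_n}(\ell_n)$ contains a point $z_n\in\mathcal B$. Pass to a subsequence with $z_n\to z$. If $t_n$ had a constant subsequence $t$, then $\phi_{-t}(z)\in U$ would attain the infimum. Hence $t_n\to\infty$.

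The leaf $\ell$ through $z$ is not $\ell_*$. Otherwise $\phi_{-1}(z)\in\ell_*$, and the leaves $\phi_{t_n-1}(\ell_n)$ through the nearby points $\phi_{-1}(z_n)$ would meet $\mathcal B$ for large $n$. This contradicts the minimality of $t_n$.

Every point of $\ell$ is a limit of points of $\phi_{t_n}(\ell_n)$, so its entire backward orbit has energy at most $c$. That orbit converges backward to an equilibrium with energy in $(V_1,c]$, which must be $p_2$. Since $\ell$ is nowhere tangent to the flow, it meets uncountably many orbits. Thus uncountably many orbits run from $p_2$ to $p_1$.

*Step 4: a topological contradiction.* Take a small analytic circle around $p_2$ in its two-dimensional unstable manifold. It lies in $\{E<V_2\}$ and has infinitely many points in $W$. By Lemma 5 it lies entirely in $W$. By compactness, the flow carries it into a small ball around $p_1$, so it is contractible in $\{E<V_2\}$.

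On the other hand, the map $[q_0:q_1]\in\mathbb{RP}^1$ is defined throughout $\{E<V_2\}$. The unstable plane at $p_2$ projects to a plane on which $\nabla^2V$ is negative definite, and this plane projects isomorphically onto the $(q_0,q_1)$-plane. So the map has degree $\pm2$ on the circle, a contradiction. ∎

**Proposition 7 (Needles).** *If $\mu>0$, $\alpha=0$ and $\det F>0$, then (2) has a hyperbolic sink that attracts almost every rest state.*

*Proof.* Put $u=Re_1$, $f=Fe_1$ and $\hat f=f/\|f\|$. Equation (2) gives the damped spherical pendulum

$$\ddot u+\mu\dot u=f-(f\cdot u+\|\dot u\|^2)u.$$

Consider rest states with $u(0)\ne-\hat f$. They form a connected set of full measure, and for them $(u,\dot u)\to(\hat f,0)$ exponentially. By (3), $\int\omega_1^2\,dt<\infty$, so $\omega\to0$. The limit set therefore consists of equilibria in the invariant cylinder $\{u=\hat f,\ \dot u=0\}$.

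On this cylinder, the motion is a damped planar pendulum with energy $E_2$. Let $M$ be the lower right $2\times2$ block of $H$, multiplied on the right by $\operatorname{diag}(1,\beta)/(1+\beta)$. That block of $H$ has determinant $\det F/\|f\|>0$. So the sinusoidal potential has squared amplitude $\|M\|_F^2+2\det M>0$, and the cylinder contains one sink and one saddle.

Both are hyperbolic in the full system, and the directions normal to the cylinder are stable. The two unstable branches of the saddle lie in the cylinder and converge to the sink. An orbit that comes close enough to the saddle and then leaves follows one of these branches into the basin of the sink.

Consequently, the rest states under consideration that converge to the saddle form a closed, locally analytic subset. It omits the sink, so it is null. ∎

**Theorem 8 (Shape-Independent Settling Time).** *Fix $\mu>0$, $L\ge1$, $\delta\in(0,1)$ and*

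$$0<\rho'<\rho_L:=\tfrac12\operatorname{Re}\Big(\mu-\sqrt{\mu^2-4/L}\Big).$$

*There is a constant $C=C(\mu,L,\delta,\rho')$ such that, for all noncollinear data with distortion at most $L$ and all $\varepsilon\in(0,1]$,*

$$T(\varepsilon,\delta)\le C+\frac1{\rho'}\log\frac1\varepsilon.$$

*Proof.* For $\alpha>0$, let $S=R^{\star\top}B=(AF^\top FA)^{1/2}$. Operator monotonicity of the square root gives $S\succeq A/L$. Hence

$$\nabla^2V(R^\star)=\operatorname{tr}(S)I-S\succeq J/L,$$

and all eigenvalues at the sink have real part at most $-\rho_L$. The sink of a needle continues to a sink for nearby $\alpha>0$, where it must be $(R^\star,0)$. So the same eigenvalue bound holds for needles.

Fix a parameter $(\alpha,\beta,F)$ in the compact family. A quadratic Lyapunov function gives a trapping neighborhood of the sink, in which distances decay at a rate larger than $\rho'$. It remains valid, after recentering, for nearby parameters.

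By Propositions 6 and 7, some compact set of rest states of measure at least $1-\delta$ enters the interior of this neighborhood by a fixed time. This also persists for nearby parameters. On that set we get $\operatorname{err}(t)\le C'e^{-\rho't}$, locally uniformly in the parameter. A finite cover of the parameter set completes the proof. ∎

**Corollary 9 (Simulation).** *Under the hypotheses of Theorem 8, there are $C,\Delta_0>0$, depending only on $\mu,L,\delta,\rho'$, with the following property. Apply Euler's method with step $\Delta\le\Delta_0$, projecting to $\mathrm{SO}(3)$ after each step. With probability at least $1-\delta$, the error after $n$ steps is at most $Ce^{-\rho'n\Delta}$ for all $n$.*

*Proof.* The step map fixes the equilibria and agrees with $\phi_\Delta$ up to $O(\Delta^2)$ in $C^1$, locally uniformly in the state and the parameter. Both the local Lyapunov estimate and the finite-time entry in the preceding proof persist for small $\Delta$. ∎

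Both the inertia and some hypothesis on $F$ are needed. If $J$ is replaced by $J_3I$, then on noise-free data the slowest local rate is at most $\sqrt{J_1/J_3}$, whatever the damping. If $F=\operatorname{diag}(1,1,-1)$, the normalized stiffness about the long axis is $|a_1|$, which vanishes as $\beta\to1$.

## 4 The Pendulum Law

We now take noise-free data and $\mu\ge4$. Rotating the scene, we may assume $F=R^\star=I$. Put

$$\rho=\frac{\mu-\sqrt{\mu^2-4}}2<0.27,\qquad \gamma=\frac{\sqrt{\mu^2+4}-\mu}2<0.24.$$

These are the slow decay rate and the escape rate of the pendulum $\ddot\theta+\mu\dot\theta+\sin\theta=0$.

**Theorem 10 (Pendulum Law).** *Let $\mu\ge4$. For every $\kappa>0$ there is $C=C(\mu,\kappa)$ such that, for all noise-free, noncollinear data and all $\varepsilon,\delta\in(0,\frac12]$,*

$$\Big|\,T(\varepsilon,\delta)-\frac1\rho\log\frac1\varepsilon-\frac1\gamma\log\frac1\delta\,\Big|\le\kappa\log\frac1\delta+C.$$

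All constants in this section are uniform over $(\alpha,\beta)\in[0,1]^2$.

### 4.1 Equilibria and Invariant Regions

Let $q=(w,v)$ be the unit quaternion of $R$. Put $b_i=|a_i|$ and $b=b_1b_2b_3$. Then $b_1,b_3\le b_2\le1$ and $a_1+a_2+a_3=-b$. Equation (2) becomes

$$\dot w=-\tfrac12v\cdot\omega,\qquad \dot v=\tfrac12(w\omega+v\times\omega),\qquad \dot\omega=-\mu\omega+Q(\omega)-2\big(wv+Q(v)\big). \tag{4}$$

Differentiating once more, and using the quaternion product, gives

$$\ddot q+\mu\dot q=g(q)-\tfrac14\|\omega\|^2q+e,\qquad e=\tfrac12\,q\cdot(0,Q(\omega)), \tag{5}$$

where

$$\begin{aligned}
g_0&=\|v\|^2w-b\,v_1v_2v_3,\\
g_1&=(-w^2+b_3v_2^2+b_2v_3^2)v_1+b_1wv_2v_3,\\
g_2&=(-w^2-b_3v_1^2+b_1v_3^2)v_2-b_2wv_1v_3,\\
g_3&=(-w^2-D)v_3+b_3wv_1v_2,\qquad D=b_2v_1^2+b_1v_2^2.
\end{aligned}$$

**Spurious equilibria.** An equilibrium satisfies $wv_i^2=-a_iv_1v_2v_3$ for each $i$. Since $a_1a_2\le0$, either $v=0$, or $w=0$ and $Q(v)=0$. We say that a spurious equilibrium has *type $k$* if $v_k$ is its last nonzero coordinate.

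Two coordinates of $v$ can be nonzero only if the remaining $a_i$ vanishes. In that case the system is rotationally symmetric about $e_i$. So every equilibrium of type $k$ is conjugate to $v=e_k$. Its linearization consists of three scalar equations $\ddot x+\mu\dot x=\nu x$, with coefficients read off from $g$:

| Type | Coordinates at $v=e_k$ | Coefficients $\nu$ |
|---|---|---|
| 1 | $w,\ v_2,\ v_3$ | $1,\ -b_3,\ -b_2$ |
| 2 | $w,\ v_1,\ v_3$ | $1,\ b_3,\ -b_1$ |
| 3 | $w,\ v_1,\ v_2$ | $1,\ b_2,\ b_1$ |

The coefficient $1$ appears for every shape. Let $\Lambda(\nu)$ be the larger root of $z^2+\mu z=\nu$. It is increasing, with $\Lambda(-1)=-\rho$, $\Lambda(0)=0$ and $\Lambda(1)=\gamma$. For $|\nu|\le1$, the smaller root is at most $-1/\rho$.

**Lemma 11 (Trajectories Do Not Cross).** *Along trajectories from rest, $\|\omega\|_\infty\le\rho$. For each $t\ge0$, the map $\Phi_t:R(0)\mapsto R(t)$ is a diffeomorphism. Variations $\delta R=R[\xi]_\times$, $\delta\omega=\eta$ within this family satisfy $\eta=P\xi$, where the matrix $P$ has operator norm $\|P\|_\infty\le1$. The Jacobian of $\Phi_t$ for Haar measure is $\exp\int_0^t\operatorname{tr}P$.*

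*Proof.* Each $G_i$ is a convex combination of signed entries of $R$. On a face $|\omega_i|=\rho$ of the cube, $\frac d{dt}|\omega_i|\le-\mu\rho+\rho^2+1=0$. So the cube is invariant.

The variational equations are

$$\dot\xi=\eta-\omega\times\xi,\qquad \dot\eta=-\mu\eta+DQ(\omega)\eta+\delta G,\qquad \|\delta G\|_\infty\le\sqrt2\,\|\xi\|_\infty.$$

Initially $\eta=0$. At a first time when $\|\eta\|_\infty=\|\xi\|_\infty$, scale both to $1$. A largest coordinate of $\eta$ then decreases in modulus at rate at least $\mu-2\rho-\sqrt2>2$. Meanwhile $\|\xi\|_\infty$ changes at rate at most $1+2\rho<2$. So no such first time exists.

Thus $\Phi_t$ is a local diffeomorphism. It is homotopic to the identity, so it is a diffeomorphism. The Jacobian formula follows from $\dot\xi=(P-[\omega]_\times)\xi$. ∎

We next isolate the states that are already escaping. By (4), each of the vectors

$$\zeta=(w,v_3,\omega_1,\omega_2),\qquad \zeta'=(v_2,v_3,\omega_2,\omega_3)$$

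satisfies a homogeneous *linear* equation whose coefficients depend on the remaining variables. For $w\ne0$, put

$$h=\frac{\dot w}w,\qquad n=\frac{\|(\omega_1,\omega_2)\|}{|w|},\qquad r=\frac{v_3}w,\qquad s=r+\frac{\dot r}2.$$

These quantities depend on $\zeta$ only through its direction. Define the open cone

$$\mathcal K=\{w\ne0,\quad h>-0.1,\quad n<1,\quad |r|<1,\quad |s|<1\}.$$

**Lemma 12 (Escape Cone).** *A trajectory from rest that enters $\mathcal K$ never leaves it.*

*Proof.* The bound on $h$ keeps $w$ from vanishing. At a first exit time, all four inequalities hold weakly, and

$$|e_0|,\,|e_3|\le\tfrac12(\rho+\rho^2)|w|\le0.18|w|.$$

We rule out each boundary.

If $h=-0.1$, then (5) and $g_0/w\ge0$ give

$$\dot h\ge-h^2-\mu h-\tfrac34\rho^2-0.18>0.$$

Suppose $n=1$. Since $|a_1+a_2|\le1$, we have $\|w(v_1,v_2)+v_3(a_1v_2,a_2v_1)\|\le\sqrt3\,|w|$. Then (4) gives

$$\dot n\le-(\mu-\rho/2+h)+2\sqrt3<0.$$

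For the last two boundaries, (5) gives $\ddot r+(\mu+2h)\dot r=-kr+f$, with

$$k=1+D-b\,v_1v_2r,\qquad f=b_3v_1v_2+(e_3-re_0)/w.$$

Since $|b\,v_1v_2|\le D/2$, we have $1\le k\le2.5$. Also $|f|\le0.86$. Using $\dot r=2(s-r)$, we obtain at $s=1$

$$\dot s=-(\mu+2h-2-k/2)(1-r)+\tfrac12(f-k)<0.$$

Symmetrically, $\dot s>0$ at $s=-1$. Finally, if $|r|=1$ and $|s|<1$, then $\dot r=2(s-r)$ points strictly inward. ∎

### 4.2 The Probability of a Slow Run

The following is a standard form of the semi-uniform ergodic theorem [12].

**Lemma 13 (Averaging).** *Let $\mathcal S$ be a compact set in the domain of a smooth vector field, and let $f$ be continuous on $\mathcal S$. Suppose $f$ has mean at least $\gamma$ for every ergodic invariant probability measure supported in $\mathcal S$. For each $\gamma'<\gamma$ there is $C$ such that $\int_0^tf\ge\gamma't-C$ along every orbit segment of duration $t$ in $\mathcal S$.*

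*Proof.* Otherwise there are arbitrarily long segments with mean below $\gamma'$. Their empirical measures accumulate at an invariant measure with mean at most $\gamma'$. Its ergodic decomposition gives a contradiction. ∎

Fix $\theta_0\in(0,1)$, and let $\tau$ be the first time at which $\angle(R,I)\le\theta_0$.

**Proposition 14 (Upper Tail Bound).** *For every $\gamma'<\gamma$, there is $C=C(\mu,\theta_0,\gamma')$ such that $\mathbb P(\tau>t)\le Ce^{-\gamma't}$ for all $t\ge0$.*

*Proof.* Discard the null set on which $\zeta$ or $\zeta'$ vanishes initially. Neither then vanishes later. Extend the state by adjoining $(\alpha,\beta)$, the matrix $P$, and unit vectors $\hat\zeta,\hat\zeta'$ subject to $\zeta=\|\zeta\|\hat\zeta$ and $\zeta'=\|\zeta'\|\hat\zeta'$. The matrix $P$ follows the Riccati equation induced by the variational equations. The unit vectors follow the normalized linear equations, even where $\zeta$ or $\zeta'$ is zero.

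The rates

$$\chi=\tfrac d{dt}\log\|\zeta\|,\qquad \chi'=\tfrac d{dt}\log\|\zeta'\|$$

and the open cone $\mathcal K$ extend to this space, and the rates are continuous there. Let $\mathcal S$ be the compact set where $\|\omega\|_\infty\le\rho$, $\|P\|_\infty\le1$ and $\angle(R,I)\ge\theta_0$.

By Section 2, an ergodic measure in $\mathcal S$ lies over a single spurious equilibrium. By Birkhoff's theorem, its means are time averages along an orbit over that equilibrium. We compute these averages.

*The average of $\operatorname{tr}P$.* The graph of $P$ is a 3-plane moving under the linearized flow. It contains no nonzero vector from the eigenspaces of the three smaller roots, because such a vector eventually has $\|\eta\|_\infty>\|\xi\|_\infty$. So the plane converges to the sum of the other three eigenspaces. Hence $\operatorname{tr}P$ has average $\sum\Lambda(\nu)$, summed over the relevant row of the table.

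*The average of $\chi$.* At type 3, $\zeta$ is a nonzero constant with $w=0$. So $\chi=0$, and the state is outside $\overline{\mathcal K}$. At types 1 and 2, the linear equation for $\zeta$ is equivalent to

$$\ddot w+\mu\dot w=w,\qquad \ddot v_3+\mu\dot v_3=-Dv_3,$$

with $D=b_2$ and $D=b_1$ respectively. The growing eigenvector has $h=\gamma$, $n=2\gamma$ and $r=s=0$, so it lies in $\mathcal K$. A solution that stays outside $\mathcal K$ therefore has no growing component, and $\chi$ has average at most $\Lambda(-D)$. A solution that stays in $\overline{\mathcal K}$ has $w\neq0$ and $h\ge-0.1$. It must have a growing component, and $\chi$ has average $\gamma$.

*The average of $\chi'$.* At types 2 and 3, $\zeta'$ is a nonzero constant, so $\chi'=0$. At type 1, it follows the equations for $v_2,v_3$ in the table. Since $b_3\le b_2$, the average of $\chi'$ is at most $\Lambda(-b_3)$.

Combining these, on $\mathcal S\setminus\mathcal K$ the mean of $\operatorname{tr}P-\chi-\chi'$ is at least

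$$\gamma,\qquad \gamma+\Lambda(b_3),\qquad \gamma+\Lambda(b_2)+\Lambda(b_1)$$

at types 1, 2 and 3 respectively. Each is at least $\gamma$. On $\mathcal S\cap\overline{\mathcal K}$, the mean of $\chi$ is $\gamma$. So Lemma 13 applies to both sets, with any $\gamma_1\in(0,\gamma)$.

Now fix $t$. Split $\{\tau>t\}$ into events $\mathcal A_j$, where $j$ is the last integer in $[0,t]$ at which the state is outside $\mathcal K$. Set $j=0$ if there is none. By Lemma 12, the state is outside $\mathcal K$ during $[0,j]$ if $j>0$, and inside it during $[j+1,t]$.

The quantities $\zeta,\zeta',\chi$ are bounded. Lemmas 11 and 13 therefore give, at time $j$,

$$\|(w,v_3)\|\le r_j:=Ce^{-\gamma_1(t-j)},\qquad \operatorname{Jac}\Phi_j\ge C^{-1}e^{\gamma_1j}\,\|(w,v_3)\|\,\|(v_2,v_3)\|.$$

Changing variables by $\Phi_j$,

$$\mathbb P(\mathcal A_j)\le Ce^{-\gamma_1j}\int_{\|(w,v_3)\|\le r_j}\frac{dq}{\|(w,v_3)\|\,\|(v_2,v_3)\|}.$$

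To estimate the integral, write

$$(w,v_3)=u(\cos\varphi,\sin\varphi),\qquad (v_1,v_2)=\sqrt{1-u^2}\,(\cos\varphi',\sin\varphi').$$

Then $dq$ is proportional to $u\,du\,d\varphi\,d\varphi'$. For $0<\kappa<1$, use $\|(v_2,v_3)\|\ge|v_2|^{1-\kappa}|v_3|^\kappa$. The angular integrals converge, and the whole integral is at most $C_\kappa r_j^{1-\kappa}$.

Summing over $j$ gives $\mathbb P(\tau>t)\le C(t+1)e^{-(1-\kappa)\gamma_1t}$. Choose $\gamma_1$ close to $\gamma$ and $\kappa$ small. ∎

**Proposition 15 (Lower Tail Bound).** *Let $\mathcal E_t$ be the event that $\angle(R,I)\ge1$ throughout $[0,t]$. For every $\gamma''>\gamma$, there is $c=c(\mu,\gamma'')>0$ such that $\mathbb P(\mathcal E_t)\ge ce^{-\gamma''t}$ for all $t\ge0$.*

*Proof.* We use a shooting argument near the equilibrium $v=e_1$. Fix $0<\kappa<\gamma/2$. Take coordinates

$$u=\dot w+w/\gamma,\qquad y=(\dot w-\gamma w,\ v_2,\ \dot v_2,\ v_3,\ \dot v_3),$$

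with the norm

$$|y|^2=\tfrac14(\dot w-\gamma w)^2+\dot v_2^2+(b_3+\kappa^2)v_2^2+\dot v_3^2+(b_2+\kappa^2)v_3^2.$$

The linearized flow satisfies $\dot u=\gamma u$ and $\frac d{dt}|y|\le\frac\kappa2|y|$. The nonlinear remainder has a uniformly small Lipschitz constant on the ball $\max(|u|,|y|)\le2r_1$, if $r_1$ is small.

Consider the tube

$$\max(|u|,|y|)\le r(t'):=r_1e^{-\kappa(t-t')},\qquad 0\le t'\le t.$$

Orbits can leave it only through the faces $u=\pm r$, and they cross these faces strictly outward. Fix $(v_2,v_3)$ with norm at most $r(0)/2$. The rest states with $|w|\le\gamma r(0)$ form a segment in the tube joining the two faces. By connectedness, one of them stays in the tube until time $t$.

By Grönwall's inequality, orbits in the ball separate at rate at most $\gamma+\kappa$. So an interval of values of $w$, of length at least $ce^{-(\gamma+\kappa)t}$, stays in the ball until time $t$. Integrating over $(v_2,v_3)$ gives $\mathbb P(\mathcal E_t)\ge ce^{-(\gamma+3\kappa)t}$. ∎

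*Proof of Theorem 10.* Near the identity, write $R=\exp[\psi]_\times$. The rest state at $I$ is fixed. Integrating $\eta=P\xi$ along the one-parameter subgroup from $I$ to $R$, Lemma 11 gives $\|\omega\|_\infty\le\|\psi\|_\infty$. Hence $y=\psi+\rho\omega$ has norm comparable to $\operatorname{err}$.

By (4),

$$\dot\psi=\omega+O(\|y\|^2),\qquad \dot\omega=-\mu\omega-\psi+O(\|y\|^2).$$

Since $\mu\rho=1+\rho^2$, this gives $\dot y=-\rho y+O(\|y\|^2)$. Choose $\theta_0$ small in terms of $\mu$. Then $\operatorname{err}(\tau+t)$ is comparable to $\|y(\tau)\|e^{-\rho t}$, uniformly for $t\ge0$.

It follows that

$$T_\varepsilon\le\tau+\rho^{-1}\log(1/\varepsilon)+C,$$

and Proposition 14 gives the upper bound on $T(\varepsilon,\delta)$.

On $\mathcal E_t$ we have $T_\varepsilon\ge t$ and $\tau>t$. Also $\|\psi(\tau)\|=\theta_0$ whenever $\tau$ is finite. Thus

$$T_\varepsilon\ge t+\rho^{-1}\log(1/\varepsilon)-C\qquad\text{on }\mathcal E_t.$$

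Take $t=\max\{0,\log(c/(2\delta))/\gamma''\}$. Proposition 15 and $\mathbb P(\mathcal E_0)=1-(1-\sin1)/\pi>\frac12$ give $\mathbb P(\mathcal E_t)>\delta$. This proves the lower bound. ∎

## 5 Conclusions

When masses, springs and dampers are proportional, the dynamics of all noncollinear clouds with bounded, orientation-preserving distortion fit into one compact family. Every member of this family converges from almost every rest state, so the settling time has a bound independent of the shape. For noise-free data and $\mu\ge4$, its leading constants are those of a planar pendulum.

The default damping of [3] is $\mu=\sqrt2$ in our units. It is covered by Theorem 8 but not by Theorem 10. We have not determined whether the pendulum law extends to such weak damping, or to higher dimensions.
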